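# HONEST AND ASYMPTOTICALLY EXACT ADAPTIVE CONFIDENCE INTERVALS FOR STATISTICALLY SELF-SIMILAR CURVES

Claude

*Autonomous unpublished manuscript*

A curve is observed in Gaussian white noise of known level $n^{-1/2}$. It is the sum of a trend with $N$ derivatives and a self-similar random process whose index $H$ and law are unknown. We construct one randomized confidence interval for its value at a point, coverage being taken over both the process and the noise. The interval is asymptotically honest over every family in which the $N$th derivative of the trend is bounded and the supremum of the process is tight. No lower bound on wavelet coefficients and no moment or mixing condition is needed. For each fixed law with $H\le N-1$ that satisfies two qualitative nondegeneracy conditions, the coverage tends to the nominal value and the length is of exact order $n^{-\gamma(H)}$ in probability, where $\gamma(H)=H/(2H+1)$. If the trend is also a polynomial of degree less than $N$, the endpoints are asymptotically quantiles of the posterior computed from the true law. When the length must instead be guaranteed uniformly over bounded classes with $H_0\le H\le N-1$, the best exponent at level $1-\alpha$ is $\min\{\gamma(H),\gamma(H_0)/(1-\alpha)\}$.

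*Key words and phrases.* Adaptive estimation, confidence interval, self-similar process, universal prediction, wavelet methods.

## 1. Introduction

The value of a curve at a point can be estimated at nearly the best rate without knowing the regularity of the curve. Reporting the accuracy of the estimate is much harder. By Low (1997), an interval that is honest, that is, uniformly valid, over a Hölder ball remains long at the smoother functions inside the ball.

Picard and Tribouley (2000) found a way around this obstruction. They bounded the wavelet coefficients near the point from below as well as from above, and interpreted this as a rough self-similarity of the kind met in turbulence or seismology. Such conditions now underlie a large theory; see Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012), Chernozhukov, Chetverikov and Kato (2014), Szabó, van der Vaart and van Zanten (2015) and Patschkowski and Rohde (2019).

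This theory has two costs. First, the *constants in the lower bound* must be supplied by the user, or paid for by an unbounded factor in the length. Armstrong (2021) proved that this is unavoidable for bands. Second, the *bias is bounded rather than calibrated*, so the intervals are either conservative or undersmoothed.

In the fields that motivated the condition, self-similarity is usually a property of a probability law, in the sense of Lamperti (1962). Our aim is to show that both costs then disappear, even when the law is entirely unknown. We consider a smooth trend plus a self-similar process and focus on three features.

*Honesty without constants.* Our interval is asymptotically valid uniformly over all self-similar laws of all indices, provided that the supremum of the process is tight and the $N$th derivative of the trend is bounded. It does not use these bounds (Theorem 1).

*Exact adaptation.* For each nondegenerate law of index at most $N-1$, the same interval has asymptotically exact coverage, with no undersmoothing and no logarithmic factor. For a polynomial trend, it recovers the posterior interval of an oracle who knows the law, constant included (Theorem 2). This applies to fractional Brownian motions and to stable processes with infinite variance.

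*What remains of Low's obstruction.* The length statement concerns each fixed law. We also find the best exponent that can be guaranteed uniformly over bounded classes. It depends on the confidence level (Theorem 3).

The underlying reason is simple. A fixed function can hide a feature just below the resolution of the data. A self-similar law cannot aim at one scale, because whatever it does there it does equally often at the scales that are visible.

Coverage is averaged over the random curve, as in kriging and in Wahba (1983), so our theorems do not contradict the lower bounds for fixed functions. The construction is an asymptotic existence proof and is not meant for practical sample sizes.

The closest results for random curves that we know concern Gaussian models with estimated covariance parameters [Putter and Young (2001), Sniekers and van der Vaart (2015)] and universal denoising of sequences at a fixed noise level [Weissman et al. (2005)]. We use several earlier ideas. Estimating a conditional law from recurrences of a pattern goes back to Ornstein, and we adapt the scheme of Morvai, Yakowitz and Algoet (1997). Recurrence across scales was used empirically for images by Zontak, Mosseri and Irani (2013). Comparing an estimate with estimates from degraded data is the principle of subsampling [Bertail, Politis and Romano (1999)]. Our calibration step is in the spirit of Gibbs and Candès (2021), and Theorem 3 uses a ballot-type argument [compare Kallenberg (1999)].

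Section 2 presents the model and Section 3 the interval. Section 4 discusses the assumptions and Section 5 states the main results. They are proved in Section 6. Appendix A proves two lemmas on stationary sequences, and Appendix B proves the properties stated in Section 4.

## 2. Model

Fix an integer $N\ge2$ and $\alpha\in(0,1)$. We observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[-1,1],\qquad \varepsilon=n^{-1/2},\qquad f=g+X,$$
and want an interval for $f(0)$. The trend $g\in C^N[-1,1]$ is deterministic. The process $X$ is càdlàg on $\mathbb R$, is independent of $W$ and has $X(0)=0$. It is *$H$-self-similar* for some $H>0$: for every $a>0$, the processes $X(a\,\cdot)$ and $a^HX$ have the same law. Put
$$\|X\|=\sup_{|t|\le1}|X(t)|,\qquad \gamma=\gamma(H)=\frac H{2H+1},\qquad \beta=\frac1{H+1/2}.$$

Logarithms are in base 2, "polynomial" means polynomial of degree less than $N$, and $\langle Y,\varphi\rangle=\int\varphi\,dY$. We fix the following functions.

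- $K$ is bounded and supported in $[-1,1]$, and $\int Kp=p(0)$ for all polynomials $p$.
- $\psi$ is bounded, supported in $[1/2,1]$ and orthogonal to polynomials, with $\|\psi\|_2=1$.
- $\varphi^1,\varphi^2,\dots$ enumerate the Legendre polynomials of degree at least $N$ on the intervals $[-R,R]$, $R=1,2,\dots$, extended by zero. They are ordered so that $\varphi^i$ is supported in $[-i,i]$.

For real $j$, let $K_j=2^jK(2^j\cdot)$, $\psi_j=2^{j/2}\psi(2^j\cdot)$ and $\varphi^i_j=2^{j/2}\varphi^i(2^j\cdot)$. For any $u$, the $\psi_j$ with $j\in u+\mathbb Z$ are orthonormal.

## 3. Confidence intervals

We first build a crude interval. We then estimate the law of the error of an adaptive estimator by rerunning it on noisier data. Finally we use the crude interval to check that estimate. Put
$$\ell=\log(1/\varepsilon),\qquad k=\lfloor\ell/\log\ell\rfloor,\qquad D=\lfloor\sqrt\ell\,\log\ell\rfloor,\qquad d=\lfloor(\log\ell)^{1/3}\rfloor .$$
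Unless $n\ge16$ and $d\le D\le k$, we set $I_n=\mathbb R$.

### 3.1. A preliminary interval

Let $\mathcal J$ be the set of integers in $[\ell/N,\ \ell/(N-1/4)]$ and let $\hat c_j=2^{j/2}\langle Y,\psi_j\rangle$. Say that $s\in[0,N-1]$ *fits* if
$$\ell^{-1}\le2^{js}|\hat c_j|\le\ell\quad\text{for at least nine tenths of the }j\in\mathcal J .$$
If no $s$ fits, let $C_n=\mathbb R$. Otherwise let $\hat H$ be the smallest value that fits, and put
$$\hat\jmath=\lceil\ell/(\hat H+1/2)\rceil,\qquad C_n=\big[\langle Y,K_{\hat\jmath}\rangle\pm2^{4\sqrt\ell}\,\varepsilon2^{\hat\jmath/2}\big].$$

### 3.2. Estimators

Draw $u$ uniformly on $[0,1)$ and white noises $W^{(m)}$, independently of each other and of everything else. Put
$$\varepsilon_m=2^m\varepsilon,\qquad Y^{(0)}=Y,\qquad Y^{(m+1)}=Y^{(m)}+\sqrt3\,\varepsilon_mW^{(m)}.$$
Thus $Y^{(m)}$ is an observation of $f$ at noise level $\varepsilon_m$. For levels $j\in u+\mathbb Z$, let $Z_{mj}=\langle Y^{(m)},\psi_j\rangle/\varepsilon_m$. As in Picard and Tribouley (2000), consider the last significant level
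$$\bar J_m=\max\{j:\ \ell/N+d\le j\le4\ell,\ |Z_{mj}|>\sqrt\ell\},\qquad0\le m\le3k.\tag{1}$$
If one of these sets is empty, the procedure *stops* and returns $I_n=\mathbb R$.

Otherwise we refine this level by Mallows' criterion. Let $J_m$ be the smallest maximizer of
$$j\mapsto\sum_{\bar J_m<i\le j}(Z_{mi}^2-2),\qquad\bar J_m\le j\le\bar J_m+\ell,$$
where $i,j\in u+\mathbb Z$. Define
$$\hat\theta_m=\langle Y^{(m)},K_{J_m}\rangle,\qquad\sigma_m=\varepsilon_m2^{J_m/2}.$$

### 3.3. Recurrence across scales

The data seen from the level $J_m$ are described by the sequence
$$\xi_m(2i-1)=\langle Y^{(m)},\varphi^i_{J_m}\rangle/\varepsilon_m,\qquad\xi_m(2i)=J_{m+i}-J_m,\qquad i\ge1.$$
Its *pattern of depth $d$*, denoted by $\pi_m$, consists of the first $d$ terms, rounded down to multiples of $2^{-d}$ and clipped to $[-d,d]$.

For $0\le m\le k$, let $\tau_1<\tau_2<\cdots$ be the integers $\tau\in[1,k]$ with $\pi_{m+\tau}=\pi_m$. If there are at least $d$ of them, put
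$$y_{mi}=\hat\theta_m+\sigma_m\,\frac{\hat\theta_m-\hat\theta_{m+\tau_i}}{\sigma_{m+\tau_i}},\qquad1\le i\le d.$$
For integers $1\le a\le\alpha d/2$, let $B_m(a)$ be the closed interval from the $a$th smallest to the $a$th largest of these points. Put $B_m(a)=\mathbb R$ if $a=0$ or if there are fewer than $d$ recurrences. Let $\hat F_n$ be the empirical distribution function of the $y_{0i}$, defined arbitrarily when they do not exist.

### 3.4. Calibration

Let $\hat a$ be the largest integer $a\in[0,\alpha d/2]$ such that
$$\#\{m:\ D\le m\le\nu,\ C_n\not\subset B_m(a)\}\le\alpha\nu\qquad\text{for all }D\le\nu\le k.\tag{2}$$
Our interval is
$$I_n=[I_n^-,I_n^+]=B_0(\hat a).$$

Adding a polynomial $p$ to $f$ translates $C_n$, the $y_{mi}$ and $I_n$ by $p(0)$. We call this *equivariance*. The procedure reads the data only on $[-\varepsilon^{1/N},\varepsilon^{1/N}]$.

## 4. Assumptions and results about the preliminary interval

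### 4.1. The oracle

Suppose that $g$ is a polynomial. Let $\mathcal A$ be generated by the $\langle Y,\varphi\rangle$, where $\varphi\in L^2$ has compact support in the observation domain and is orthogonal to polynomials. Neither $\mathcal A$ nor the error $f(0)-\langle Y,K\rangle$ depends on $g$.

Take the conditional law of this error given $\mathcal A$, translate it by the observed $\langle Y,K\rangle$, and call its distribution function $\Pi_n$. This is Pitman's distribution: the posterior of $f(0)$ when $X$ has its true law and $g$ has a flat prior. For Gaussian $X$ it gives universal kriging. It is unchanged if $K$ is replaced by any $K_j$ supported in the domain, because $K-K_j$ is orthogonal to polynomials.

We write $\Pi_\infty$ for the same object when $g=0$, $\varepsilon=1$ and $Y$ is observed on all of $\mathbb R$.

### 4.2. Nondegeneracy

The next two conditions are used for Theorem 2 only. They contain no constants.

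**CONDITION R.** $\int\psi X\ne0$ almost surely.

**CONDITION A.** $\Pi_\infty$ is almost surely continuous.

**PROPERTY 1.** *Suppose that $X=X'+\varphi+c$, where $X'$ is measurable with respect to a $\sigma$-field $\mathcal H$, $\varphi$ is a random element of $L^2(\mathbb R)$, and the real variable $c$ has an atomless conditional law given $\mathcal H$. Then Condition A holds.*

*Both conditions hold for two-sided fractional Brownian motions, for symmetric stable Lévy processes, and for symmetric linear fractional $a$-stable motions with $1<a<2$ and $1/a<H<1$. They still hold after adding any independent self-similar process of the same index.*

To allow for curves that are only locally self-similar, we call $r$ a *remainder* if it is a measurable process, $(X,r)$ is independent of $W$, and $|r(t)|\le V|t|^{H+\delta}$ on $[-1,1]$ for some $\delta>0$ and some finite random variable $V$. It may depend on $X$. When $H\le N-1$, the Taylor remainder of $g$ at zero is of this form.

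### 4.3. Properties of $C_n$

**PROPERTY 2.** *If $g$ is a polynomial, then for every self-similar law,*
$$P(f(0)\notin C_n)\le C\ell^{-1/2}\log\ell+P(\|X\|>2^{\sqrt\ell}),$$
*where $C$ depends only on $N$, $K$ and $\psi$.*

**PROPERTY 3.** *Let $H\le N-1$, let Condition R hold, and let $f=g+X+r$ with $r$ a remainder. Put $\rho_n=2^{5\sqrt\ell}$. Then $C_n\subset[f(0)\pm\rho_nn^{-\gamma}]$ with probability tending to one.*

## 5. Main results

**THEOREM 1.** *There is a constant $C$, depending only on $N$, $K$ and $\psi$, such that for all $n\ge16$, all $H>0$, all $H$-self-similar laws and all $g\in C^N[-1,1]$,*
$$P(f(0)\notin I_n)\le\alpha+C\frac{(\log\ell)^3}{\sqrt\ell}+2P\big(\|X\|>2^{\sqrt\ell}\big)+\|g^{(N)}\|_\infty\,n^{-1/(4N)}.$$
*In particular, $I_n$ is asymptotically honest over every family in which $\|X\|$ is tight and $\|g^{(N)}\|_\infty$ is bounded.*

**THEOREM 2.** *Fix an $H$-self-similar law with $H\le N-1$ that satisfies Conditions R and A.*

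(i) *If $g$ is a polynomial then, in probability,*
$$\sup_z|\hat F_n(z)-\Pi_n(z)|\to0,\qquad\Pi_n(I_n^-)\to\alpha/2,\qquad\Pi_n(I_n^+)\to1-\alpha/2.$$

(ii) *Let $f=g+X+r$, with $g\in C^N[-1,1]$ and $r$ a remainder. Then*
$$P(f(0)\in I_n)\to1-\alpha,$$
*and $n^\gamma|I_n|$ and its reciprocal are bounded in probability. If the quantiles $q_{\alpha/2}$ and $q_{1-\alpha/2}$ of $\Pi_\infty$ are almost surely unique, which is the case for all but countably many $\alpha$, then*
$$n^\gamma\big(I_n^--f(0),\ I_n^+-f(0)\big)\to(q_{\alpha/2},\ q_{1-\alpha/2})\quad\text{in law}.$$

For $M>0$, let $\mathcal S(H,M)$ be the set of models $f=g+X$ such that $X$ is $H$-self-similar, $\|X\|\le M$ almost surely, $\|g\|_\infty\le M$ and $\|g^{(N)}\|_\infty\le M$.

**THEOREM 3.** *Fix $M>0$ and $0<H_0\le N-1$. Call a sequence of possibly randomized intervals honest if the limit inferior of its minimal coverage over $\bigcup_{H_0\le H\le N-1}\mathcal S(H,M)$ is at least $1-\alpha$. Put*
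$$\kappa(H)=\min\Big\{\gamma(H),\ \frac{\gamma(H_0)}{1-\alpha}\Big\}.$$

(i) *There is an honest sequence $I_n'$ such that, for every $H\in[H_0,N-1]$,*
$$\sup_{\mathcal S(H,M)}P\big(|I_n'|>(\log n)^3n^{-\kappa(H)}\big)\to0.$$

(ii) *If $H\in[H_0,N-1]$ and $\kappa'>\kappa(H)$, no honest sequence satisfies $\sup_{\mathcal S(H,M)}P(|I_n'|>n^{-\kappa'})\to0$.*

**REMARKS.** Theorems 1 and 2 concern the same interval. The bias of $\hat\theta_0$ is not made negligible, and the limit $\Pi_\infty$ need not be Gaussian. The whole conditional law of the error is learned from one path.

Theorem 2 also says something about a single realized curve. Under the assumptions of part (i),
$$\frac1\nu\sum_{i=1}^\nu P\big(f(0)\in I_{4^i}\mid X\big)\to1-\alpha\quad\text{in probability}.\tag{3}$$

By Theorem 3, the exponent $\gamma(H)$ can be guaranteed uniformly, up to logarithms, if and only if $1-\alpha\le\gamma(H_0)/\gamma(H)$. For $H_0=1/2$ and $H=1$, the critical level is 75%.

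We obtain no rate of convergence in Theorem 2. We do not treat discrete regression or multifractal laws.

## 6. Proofs of theorems

We may assume throughout that $n$ is large.

### 6.1. Preliminaries

**6.1.1. Stationary sequences.** Let $S$ be an invertible measure-preserving map of a probability space, not necessarily ergodic, with invariant $\sigma$-field $\mathcal I$. We use three classical facts [see Petersen (1983)].

- **(E1)** For integrable $V$, the averages $\nu^{-1}\sum_{m=1}^\nu V\circ S^m$ converge to $E(V\mid\mathcal I)$ almost surely and in $L^1$.
- **(E2)** For $V\ge0$, the supremum of these averages exceeds $\delta$ with probability at most $EV/\delta$.
- **(E3)** If $\pi$ takes at most $A$ values and $\tau=\min\{i\ge1:\pi\circ S^i=\pi\}$, then $E\tau\le A$ and $S^\tau$ preserves the measure. This is the theorem on induced maps and Kac's lemma, applied to each level set of $\pi$.

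The next two lemmas are the source of honesty. The first says that a stationary sequence rarely imitates a wrong index.

**LEMMA 1.** *Let $(v_j)_{j\in\mathbb Z}$ be stationary with values in $[-\infty,\infty)$. Let $\mathcal J\subset[0,\lambda L]$ consist of $L\ge20$ consecutive integers, and let $\Delta,\eta>0$. The probability that, for some $b\ge\eta$, we have $|v_j+bj|\le\Delta$ for at least nine tenths of the $j\in\mathcal J$ is at most $4\{1+(2+8\lambda)\Delta/\eta\}/L$.*

**LEMMA 2.** *Let $(s_m)_{m\in\mathbb Z}$ be stationary with values in $\{0,\dots,G\}$. Let $a_m^*$ be the largest integer $a\le G$ such that*
$$\#\{i:\ D\le i\le\nu,\ s_{m+i}<a\}\le\alpha\nu\quad\text{for all }D\le\nu\le k.$$
*Then $P(s_0<a_0^*)\le\alpha+GD/k$.*

**6.1.2. Two events.** Let $\Omega_0$ be the event that
$$|\langle Y^{(m)},\varphi\rangle-\langle f,\varphi\rangle|\le\tfrac12\sqrt\ell\,\varepsilon_m\|\varphi\|_2$$
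for all $0\le m\le3k$, all $j\in[0,4\ell]$ belonging to $\mathbb Z$ or $u+\mathbb Z$, and $\varphi\in\{\psi_j,K_j\}$. Then $P(\Omega_0^c)\le C\ell^2e^{-\ell/8}$.

Put $\eta=\ell^{-1/2}$, $j_*=\beta\ell$ and $j_\eta=\ell/(H+\eta+1/2)$, so that $j_\eta\le j_*\le2\ell$. Let $\Omega_1$ be the event that $|X(t)|\le2^{\sqrt\ell-j_\eta H}$ for $|t|\le2^{-j_\eta}$. By self-similarity, $P(\Omega_1^c)=P(\|X\|>2^{\sqrt\ell})$. Since $2^{-j_\eta H}=2^{\eta j_\eta}\varepsilon2^{j_\eta/2}$, on $\Omega_1$ we have
$$\sup_{|t|\le2^{-j_\eta}}|X(t)|\le2^{3\sqrt\ell}\,\varepsilon2^{j_\eta/2}.\tag{4}$$

**6.1.3. A stationary version of the procedure.** Let $f=X$. Extend the $Y^{(m)}$ to all of $\mathbb R$ and all $m\in\mathbb Z$, by taking as their noises the sections at times $\varepsilon_m^2$ of one Brownian sheet. The *ideal procedure* replaces (1) by
$$\bar J_m=\max\{j\in u+\mathbb Z:\ j\le j_*+\ell-\beta m,\ |Z_{mj}|>\sqrt\ell\},\qquad m\in\mathbb Z,$$
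and otherwise follows Sections 3.2 and 3.3. The set is almost surely nonempty. Indeed, given $(X,u)$, the $Z_{mj}$ are independent in $j$, and each exceeds the threshold with probability bounded away from zero.

**LEMMA 3.** *Let $f=X$. On $\Omega_0\cap\Omega_1$, either the actual procedure stops, or $\hat F_n$ and the $B_m(a)$, $0\le m\le k$, coincide with their ideal versions.*

PROOF. For $0\le m\le3k$, the bound $j_*+\ell-\beta m$ lies in $[j_\eta+\ell/2,\ 3\ell]$. At levels above it, (4) gives $|\langle X,\psi_j\rangle|/\varepsilon_m\le2^{3\sqrt\ell-\ell/4}\le\sqrt\ell/2$. Hence no level between this bound and $4\ell$ is significant. If the set in (1) is nonempty, the two definitions of $\bar J_m$ therefore agree. □

Now apply the dilation $X\mapsto2^{j_*H}X(2^{-j_*}\cdot)$ to the signal and the observations, and shift all levels by $-j_*$. The law of $(X,u)$ is unchanged and $\varepsilon$ becomes 1. The quantities $\hat\theta_m$, $\sigma_m$ and $B_m(a)$ are multiplied by $2^{j_*H}=n^\gamma$. In these *rescaled units* the ideal procedures for all $n$ live on one probability space, that of $(X,u,(Y^{(m)})_{m\in\mathbb Z})$. They depend on $n$ only through $\ell$, $k$ and $d$.

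On this space let $S$ replace $X$ by $2^{-\beta H}X(2^\beta\cdot)$, $Y^{(m)}$ by the same dilation of $Y^{(m+1)}$, and $u$ by $u+\beta$ modulo 1. This dilation multiplies the noise level by $2^{-\beta(H+1/2)}=1/2$. So $S$ is invertible and preserves the measure. We have $Z_{mj}\circ S=Z_{m+1,j-\beta}$ and $\beta H=2\gamma$, whence
$$\begin{gathered}J_m\circ S=J_{m+1}+\beta,\qquad\xi_m\circ S=\xi_{m+1},\\(\hat\theta_m,\sigma_m,B_m(a))\circ S=2^{-2\gamma}(\hat\theta_{m+1},\sigma_{m+1},B_{m+1}(a)).\end{gathered}\tag{5}$$

### 6.2. Proof of Theorem 1

Let $p$ be the Taylor polynomial of $g$ at zero and $h=\varepsilon^{1/N}$. Replacing $g$ by $p$ changes the law of the data on $[-h,h]$, in total variation, by at most
$$\varepsilon^{-1}\|g-p\|_{L^2[-h,h]}\le\|g^{(N)}\|_\infty\,n^{-1/(4N)}.$$
By equivariance we may then take $g=0$, so that $f(0)=0$.

For the ideal procedure let $s_m=\max\{a:0\in B_m(a)\}$. By (5) this sequence is stationary. Its values lie in $\{0,\dots,G\}$ with $G=\lfloor\alpha d/2\rfloor$.

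Suppose that $\Omega_0\cap\Omega_1$ holds, $0\in C_n$ and $0\notin I_n$. The procedure has not stopped, so Lemma 3 applies and $s_0<\hat a$. Moreover $s_m<a$ implies $C_n\not\subset B_m(a)$. Thus every $a$ satisfying (2) satisfies the condition of Lemma 2, and $\hat a\le a_0^*$. Therefore
$$P(0\notin I_n)\le P(\Omega_0^c)+P(\Omega_1^c)+P(0\notin C_n)+\alpha+dD/k.$$
Property 2 and the bound $dD/k\le C(\log\ell)^3/\sqrt\ell$ complete the proof. □

### 6.3. Proof of Theorem 2

In Sections 6.3.1–6.3.3 we study the ideal procedure in rescaled units.

**6.3.1. The limiting level.** Put $\zeta_j=2^{jH}\int\psi(t)X(2^{-j}t)\,dt$. This process is stationary in $j$. Given $u$,
$$Z_{0j}=2^{-j(H+1/2)}\zeta_j+z_j,\qquad j\in u+\mathbb Z,$$
with independent standard Gaussian $z_j$. Consider the two-sided walk with increments $Z_{0j}^2-2$. The signal terms are square summable over $j\ge0$ by Bessel's inequality. So the walk tends to $-\infty$ as $j\to+\infty$.

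By (E1) and Condition R, there is almost surely a $\delta>0$ for which the negative levels with $|\zeta_j|>\delta$ have positive density. Hence, for all large $x$, some $j\in[-x,-x/2]$ has $|Z_{0j}|\ge2^{x/5}$. The walk therefore also tends to $-\infty$ as $j\to-\infty$. Let $J_0^\circ$ be its smallest maximizer.

Taking $x=\ell/2$ shows that $\bar J_0\ge-\ell/2$ for large $n$. Also $\max_{J_0^\circ<j\le\ell}|Z_{0j}|=O(\sqrt{\log\ell})$ almost surely, so $\bar J_0\le J_0^\circ$ for large $n$. Consequently
$$J_0=J_0^\circ\quad\text{for all large }n,\text{ almost surely}.\tag{6}$$
Define $J_m^\circ$ in the same way, and define $\xi_m^\circ$, $\hat\theta_m^\circ$ and $\sigma_m^\circ$ from these levels. They satisfy (5) and do not depend on $n$. The analogue of (6) holds for each fixed $m$.

**6.3.2. Recovery of the posterior.** Let $\mathcal G_m$ be generated by $u$, by the $\sigma$-field $\mathcal A$ of $Y^{(m)}$, and by the noises $Y^{(i+1)}-Y^{(i)}$, $i\ge m$. These $\sigma$-fields decrease in $m$. Composition with $S$ takes $\mathcal G_m$-measurable variables to $\mathcal G_{m+1}$-measurable ones. Let $\mathcal G_{-\infty}=\bigvee_m\mathcal G_m$. All $\sigma$-fields are completed.

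Put $U=-\hat\theta_0^\circ/\sigma_0^\circ$, and let $Q$ be its conditional distribution function given $\mathcal G_0$. The variables $\sigma_0^\circ$ and $\hat\theta_0^\circ-\langle Y^{(0)},K\rangle$ are measurable with respect to $\mathcal A\vee\sigma(u)$. Also, $u$ and the added noises are independent of $(X,Y^{(0)})$. So $Q$ is $\mathcal A\vee\sigma(u)$-measurable, and
$$\Pi_\infty(z)=Q\big((z-\hat\theta_0^\circ)/\sigma_0^\circ\big).\tag{7}$$

The variable $U$ is $\mathcal G_{-\infty}$-measurable. Indeed,
$$\hat\theta^\circ_{-L}-\hat\theta_0^\circ=\langle Y^{(-L)},K_{J^\circ_{-L}}-K_{J^\circ_0}\rangle-\langle Y^{(0)}-Y^{(-L)},K_{J_0^\circ}\rangle$$
is $\mathcal G_{-L}$-measurable, and $\hat\theta^\circ_{-L}=2^{-2\gamma L}\hat\theta_0^\circ\circ S^{-L}\to0$ in probability.

**LEMMA 4.** *Let $V$ be bounded and $\mathcal G_{-\infty}$-measurable, with $E(V\mid\mathcal G_0)=0$. Then $E|\nu^{-1}\sum_{i=1}^\nu V\circ T^i|\to0$, uniformly over measure-preserving maps $T=S^\tau$ where $\tau\ge1$ is a $\mathcal G_0$-measurable integer.*

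PROOF. Let $V_L=E(V\mid\mathcal G_{-L})$. By induction, $T^i=S^{\tau_i}$ with $\tau_i\ge i$ measurable for $\mathcal G_0$. For $i\ge L$, the variable $V_L\circ T^i$ is therefore $\mathcal G_0$-measurable, and so is orthogonal to $V_L$. Since $T$ preserves the measure, the expectation in the lemma is at most $E|V-V_L|+\|V\|_\infty\sqrt{2L/\nu}$. Let $\nu\to\infty$ and then $L\to\infty$. □

**LEMMA 5.** *$Q$ is measurable with respect to $\sigma(\xi_0^\circ)\vee\mathcal I$.*

PROOF. By (E1), the empirical laws of $J_m^\circ+\beta m=J_0^\circ\circ S^m$, $m\ge1$, converge weakly to an $\mathcal I$-measurable probability. Let $\mu$ be its smallest median. The even terms of $\xi_0^\circ$ determine the sequence $J_m^\circ+\beta m-J_0^\circ$, and hence $\mu-J_0^\circ$. Thus $J_0^\circ$, and with it $u$, is measurable as claimed.

Now let $\varphi$ have compact support and be orthogonal to polynomials. For each level $j$, it has a Legendre expansion in the $\varphi^i_j$ on a large interval $[-R2^{-j},R2^{-j}]$. The corresponding series for $\langle Y^{(0)},\varphi\rangle$ converges in probability. Given $u$ there are only countably many levels, so this remains true for $j=J_0^\circ$. Hence $J_0^\circ$ and the odd terms of $\xi_0^\circ$ determine $\mathcal A$. □

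**PROPOSITION 1.** *$\sup_z|\hat F_n(z)-\Pi_\infty(z)|\to0$ in probability.*

PROOF. Let $\tau_1<\tau_2<\cdots$ be all the return times of the pattern $\pi_0$, and let $T=S^{\tau_1}$. These times are $\mathcal G_0$-measurable, and $T^i=S^{\tau_i}$. There are at most $(d2^{d+1}+1)^d=\ell^{o(1)}$ patterns. By (E3), $T$ preserves the measure and $E\tau_d=o(k)$. So the points $y_{0i}$ exist with probability tending to one.

By (5),
$$\hat U_i:=\frac{y_{0i}-\hat\theta_0}{\sigma_0}=\Big(-\frac{\hat\theta_0}{\sigma_0}\Big)\circ T^i+\frac{2^{-2\gamma\tau_i}\,\hat\theta_0}{\sigma_0\circ T^i}.$$
By (6), the first term equals $U\circ T^i$ with probability tending to one, uniformly in $i$. Also by (6), $\hat\theta_0$ and $1/\sigma_0$ are bounded in probability. Since $\tau_i\ge i$, the second term tends to zero in probability as $\min(i,n)\to\infty$.

Let $\chi$ be bounded and Lipschitz, and write $Q\chi=\int\chi\,dQ$. The preceding remarks and Lemma 4, applied to $V=\chi(U)-Q\chi$, give
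$$\frac1d\sum_{i\le d}\chi(\hat U_i)-\frac1d\sum_{i\le d}(Q\chi)\circ T^i\to0\quad\text{in probability}.$$

Fix $\delta>0$. Patterns of increasing depth generate increasing $\sigma$-fields, whose union generates $\sigma(\xi_0^\circ)$. By Lemma 5, $Q\chi$ is therefore within $\delta$ in $L^1$ of a bounded variable $\Psi(\pi^\circ,\omega)$. Here $\pi^\circ$ is the pattern of $\xi_0^\circ$ of some fixed depth $d_0$, and $\Psi$ is $\mathcal I$-measurable in $\omega$.

Replace $\pi^\circ$ by the pattern of $\xi_0$ of depth $d_0$. By (6), this changes the variable by $o(1)$ in $L^1$. For $d\ge d_0$ the new pattern is a function of $\pi_0$, so the new variable is $T$-invariant. Hence
$$\limsup_n\ \sup_i\ E|(Q\chi)\circ T^i-Q\chi|\le2\delta.$$

The empirical law of the $\hat U_i$ thus converges weakly to $Q$, in probability. By Condition A and Pólya's theorem, the distribution functions converge uniformly. We conclude by (6) and (7). □

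**6.3.3. The calibration costs nothing.** Let $a'$ be defined like $\hat a$, with $C_n$ replaced by $[-\rho_n,\rho_n]$ in rescaled units.

**PROPOSITION 2.** *$a'/d\to\alpha/2$ in probability.*

PROOF. Fix $0<\alpha'<\alpha''<\alpha$ and let $a=\lfloor\alpha'd/2\rfloor$. Put $\delta_n=\rho_n2^{-2\gamma D}$, which tends to zero, and
$$e_n=1\{[-\delta_n,\delta_n]\not\subset B_0(a)\},\qquad e=1\{\Pi_\infty(0)\notin[\alpha''/2,\,1-\alpha''/2]\}.$$
By (7), $\Pi_\infty(0)=Q(U)$. This variable is $\mathcal G_{-\infty}$-measurable and is uniform given $\mathcal G_0$. By Lemma 4 with $\tau=1$ and (E1), the averages of $e\circ S^m$ tend to $\alpha''$ almost surely.

Proposition 1 and the continuity of $\Pi_\infty$ give $E(e_n-e)_+\to0$. Apply (E2) to $(e_n-e)_+$ with $\delta=(\alpha-\alpha'')/2$. As $D\to\infty$, with probability tending to one,
$$\sum_{m=1}^\nu e_n\circ S^m\le\alpha\nu\qquad\text{for all }\nu\ge D.$$
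For $m\ge D$, (5) gives $1\{[-\rho_n,\rho_n]\not\subset B_m(a)\}\le e_n\circ S^m$. Hence $P(a'\ge a)\to1$. Since $a'\le\alpha d/2$ and $\alpha'$ is arbitrary, the result follows. □

The two propositions show that both $B_0(a')$ and $B_0(\lfloor\alpha d/2\rfloor)$ have endpoints $b^-,b^+$ with
$$\Pi_\infty(b^-)\to\alpha/2,\qquad\Pi_\infty(b^+)\to1-\alpha/2\qquad\text{in probability}.\tag{8}$$

**6.3.4. Return to the actual procedure.** By equivariance, and after absorbing the Taylor remainder of $g$ into $r$, we may take $f=X+r$. Let $\delta$ be the exponent in the bound on $r$. Choose $c>0$ with
$$(1-2c)N>H+\tfrac12,\qquad(1-2c)\big(H+\delta+\tfrac12\big)>H+\tfrac12 .$$
In the original units, let $j$ be the first level of $u+\mathbb Z$ above $(1-c)j_*$. On $\Omega_0$,
$$\min_{m\le3k}|Z_{mj}|\ge2^{c\ell-N-3k}\,|\zeta_j+o_P(1)|-\sqrt\ell .$$
Here $k=o(\ell)$, and $\zeta_j$ has the law of $\zeta_0\ne0$. So, with probability tending to one, the procedure does not stop and $\bar J_m\ge(1-c)j_*$ for all $m\le3k$. In particular, when $r=0$, Lemma 3 shows that the actual and ideal procedures coincide with probability tending to one.

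The event just described, and the intervals $B_m(a)$ on that event, depend on the data only through $[-h',h']$, where $h'=2^{-(1-2c)j_*}$. By the choice of $c$, $\varepsilon^{-1}\|r\|_{L^2[-h',h']}\to0$ almost surely. Conditioning on $(X,r)$, we see that the joint law of the $B_m(a)$, $m\le k$, is within $o(1)$ in total variation of its law for $r=0$. It is therefore within $o(1)$ of its ideal law.

The integer $a'$ is a function of these intervals. By Property 3, with probability tending to one $\hat a\ge a'$, that is,
$$B_0(\lfloor\alpha d/2\rfloor)\subset I_n\subset B_0(a').\tag{9}$$
Part (ii) follows from (8) and (9), because $\Pi_\infty$ is a continuous distribution function not depending on $n$, and $\Pi_\infty(0)$ is uniform. A level $p$ at which the quantile is nonunique with positive probability is a jump of the monotone function $p\mapsto E\arctan q_p$, with $q_p$ the lower quantile. There are only countably many such levels.

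For part (i), $r=0$. In rescaled units $\Pi_n$ is Pitman's distribution for unit noise on $[-2^{j_*},2^{j_*}]$. These domains increase to $\mathbb R$. By martingale convergence and Condition A, $\sup_z|\Pi_n(z)-\Pi_\infty(z)|\to0$ almost surely. Proposition 1, (8) and (9) now give (i). □

To prove (3), realize the data for $n=4^i$ as $Y^{(-i)}$ on the space where $\varepsilon_0=1$. The rescaling is then $S^{-i}$. By (8) and (9), the indicator of noncoverage differs by $o(1)$ in $L^1$ from $e\circ S^{-i}$, where $e$ is defined with $\alpha''=\alpha$. The averages of the latter converge to $\alpha$ in $L^1$. It remains to condition on $X$.

### 6.4. Proof of Theorem 3(i)

In $\mathcal S(H,M)$, self-similarity gives $|X(t)|\le M|t|^H$ for all $t\in\mathbb R$, almost surely. Constants $C$ below are uniform over the classes considered. Put $\kappa=\kappa(N-1)<1/2$, so that $\kappa(H)=\min\{\gamma(H),\kappa\}$.

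For $j\in u+\mathbb Z$ let
$$b_j(f)=\langle f,K_{j+1}-K_j\rangle,\qquad t_j=\sqrt\ell\,\varepsilon\|K_{j+1}-K_j\|_2.$$
For $0\le j\le\ell/H_0$ let $\hat b_j=\langle Y,K_{j+1}-K_j\rangle$, and call $j$ *kept* if $|\hat b_j|>2t_j$. Define
$$\Lambda=\max\Big\{\varepsilon^{2\kappa},\ \max_{j\text{ kept}}|\hat b_j|^{1-2\kappa}t_j^{2\kappa}\Big\},\qquad I_n'=\Big[\langle Y,K_u\rangle+\sum_{j\text{ kept}}\hat b_j\ \pm\ \ell^2\Lambda\Big].$$
We work on the event that $|\hat b_j-b_j(f)|\le t_j$ at all these levels and $|\langle W,K_u\rangle|\le\sqrt\ell$. Its probability tends to one uniformly.

The function $G_j(y)=\min\{|y|,\ |y|^{1-2\kappa}(6t_j)^{2\kappa}\}$ is subadditive. We have $|b_j(X)|\le C2^{-jH}$ for all $j$, and $|b_j(g)|\le C2^{-jN}$ for $j\ge0$. Moreover,
$$|y|\le C2^{-js}\quad\Longrightarrow\quad|y|^{1-2\kappa}t_j^{2\kappa}\le C(\sqrt\ell\,\varepsilon)^{2\kappa}\,2^{j(2s+1)(\kappa-\gamma(s))}.\tag{10}$$

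*Length.* A kept level has $2t_j<|\hat b_j|\le C2^{-jH}$, so $1\le2^{j(2H+1)}\le C(\sqrt\ell\,\varepsilon)^{-2}$. By (10), $\Lambda\le C\sqrt\ell\,n^{-\kappa(H)}$. This gives the claimed length.

*Coverage.* The initial noise and the levels beyond $\ell/H_0$ contribute at most $C\sqrt\ell\,\varepsilon$ to the error. A kept level contributes at most $t_j\le\Lambda$. Any other level has $|b_j(f)|\le3t_j$, so it contributes
$$|b_j(f)|=G_j(b_j(f))\le G_j(b_j(X))+G_j(b_j(g)).$$
The last term is at most $C\sqrt\ell\,\Lambda$ by (10). There are $O(\ell)$ levels, so $I_n'$ covers whenever the same bound holds for the $G_j(b_j(X))$. By (10), this is always so if $\gamma(H)\ge\kappa$.

Suppose now that $\gamma=\gamma(H)<\kappa$, and let $G^*=\sup_{j\in u+\mathbb Z}G_j(b_j(X))$. The terms tend to zero as $j\to\pm\infty$, so the supremum is attained. We claim that
$$P\big(G^*=0,\text{ or some maximizer has }|b_j(X)|\ge6t_j\big)\ge\gamma/\kappa.\tag{11}$$

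To see this, condition on $G^*>0$. Let $\Gamma(x)$ be the value of $\log G^*$ when every $t_j$ is multiplied by $2^x$. Locally, $\Gamma$ is a maximum of finitely many piecewise linear functions with slopes $0$ and $2\kappa$. If its left derivative at zero is $2\kappa$, a maximizer has $|b_j(X)|\ge6t_j$.

Replacing $X$ by $2^{-\beta Hx}X(2^{\beta x}\cdot)$ and $u$ by $u+\beta x$ preserves the law and the event $\{G^*>0\}$. It turns $\Gamma$ into $\Gamma(\cdot+x)-2\gamma x$. So $\Gamma(x)-2\gamma x$ is stationary. A bounded difference of two identically distributed variables has mean zero, as one sees by truncation. Hence $E\{\Gamma(1)-\Gamma(0)\}=2\gamma$. The left derivative is stationary, so it equals $2\kappa$ with probability $\gamma/\kappa$. This proves (11).

Let $j$ be a maximizer as in (11). If $j<0$, or if $j\ge0$ and $|b_j(g)|\ge|b_j(X)|/2$, then (10) gives $G^*\le C\sqrt\ell\,\Lambda$. In the remaining case, $6t_j\le C2^{-jH_0}$ forces $j\le\ell/H_0$, and $|\hat b_j|>|b_j(X)|/3\ge2t_j$. So $j$ is kept and $G^*\le C\Lambda$.

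The coverage is therefore at least $\gamma(H_0)/\kappa-o(1)\ge1-\alpha-o(1)$. □

### 6.5. Proof of Theorem 3(ii)

Suppose that an honest sequence satisfies the stated length bound. The step functions below are taken right-continuous.

*Case $\kappa'>\gamma(H_0)/(1-\alpha)$.* Choose $\kappa''\in(\gamma(H_0)/(1-\alpha),\kappa')$ and $\delta>0$ such that
$$p:=1-(1+\delta)\gamma(H_0)/\kappa''>\alpha.$$
Let $L=2\kappa''\ell/H_0$ and let $w$ be uniform on $[0,L)$. Put $X(t)=Mx^{H_0}$, where $x$ is the largest point of $\{2^{-w-iL}:i\in\mathbb Z\}$ not exceeding $|t|$. Let $g$ be a constant $\theta$, drawn uniformly from $[-M/2,M/2]$. For each $\theta$ this model belongs to $\mathcal S(H_0,M)$.

The event $E=\{w\ge(1+\delta)\ell/(H_0+1/2)\}$ has probability $p$. Put $A=M2^{-wH_0}$. On $[-1,1]$, the curve differs from the constant $v=\theta+A$ only for $|t|\le2^{-w}$, and there by at most $A$. On $E$ their $L^2$ distance is at most $2M\varepsilon^{1+\delta}$, and $|v|\le M$.

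Let $P_v$ correspond to data generated from the constant $v$, independently of $w$. Changing variables from $\theta$ to $v$, we obtain
$$P(E,\ \theta\in I_n')\le\frac1M\int_{-M}^MP_v(v-A\in I_n')\,dv+o(1).$$
These constants belong to $\mathcal S(H,M)$, so $P_v(|I_n'|>n^{-\kappa'})\to0$ uniformly. The variable $A$ is log-uniform on $[Mn^{-\kappa''},M]$, and its density is at most $Cn^{\kappa''}$. The right side is thus at most $Cn^{\kappa''-\kappa'}+o(1)$. The coverage averaged over $\theta$ is at most $1-p+o(1)$, which contradicts honesty.

*Case $\kappa'>\gamma=\gamma(H)$.* Let $w$ and $\omega_i$, $i\in\mathbb Z$, be independent and uniform on $[0,1)$. Put $x_i=2^{-w-i}$ and $X(t)=M\omega_ix_i^H$ for $x_i\le|t|<2x_i$. This process is $H$-self-similar and $\|X\|\le M$.

Given $w$, compare the trends $0$ and $\theta$. On the pieces with $2^{-j_*}\le x_i\le1$, the laws of the curve differ in total variation by at most $\sum|\theta|/(Mx_i^H)\le C|\theta|n^\gamma$. The remaining part of $[-1,1]$ has length at most $4\cdot2^{-j_*}$, and there the laws of the data differ by at most $2|\theta|n^\gamma$. The two parts are independent.

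Fix an integer $\nu>1/(1-\alpha)$. By honesty and this comparison, under $g=0$ each of the points $2in^{-\kappa'}$, $1\le i\le\nu$, is covered with probability at least $1-\alpha-o(1)$. An interval of length at most $n^{-\kappa'}$ contains at most one of them. Hence $\nu(1-\alpha)\le1$, a contradiction. □

## APPENDIX A: PROOFS OF THE LEMMAS ON STATIONARY SEQUENCES

**A.1. Proof of Lemma 1.** For integers $0\le i\le L/4$, let $E_i$ be the event in question for the sequence $(v_{j+i})_j$. There are at least $L/4$ such events, and they have the same probability.

Suppose that $E_i$ and $E_{i'}$ occur, with $i<i'$ and slopes $b$ and $b'$. The affine function $x\mapsto b(x-i)-b'(x-i')$ is then at most $2\Delta$ in absolute value at no fewer than $3L/4-L/5$ integers of $i'+\mathcal J$. Two of these are at least $L/2$ apart, so its slope is at most $8\Delta/L$ in absolute value. Extrapolating to $x=i'$ gives
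$$\eta(i'-i)\le b(i'-i)\le(2+8\lambda)\Delta.$$
Thus at most $1+(2+8\lambda)\Delta/\eta$ of the events occur together. Taking expectations proves the lemma. □

**A.2. Proof of Lemma 2.** Call $m$ an error if $s_m<a_m^*$. Let $m_1$ be the smallest maximizer of $a_m^*$ on $[1,k]$. An error $m\in[m_1,k]$ satisfies $s_m<a_{m_1}^*$. By the definition of $a^*_{m_1}$, there are at most $D+\alpha(k-m_1)$ such errors.

Repeat the argument on $[1,m_1-1]$, where the maximum is strictly smaller. There are no errors once the maximum is zero, so at most $G$ rounds contribute. Hence $[1,k]$ contains at most $GD+\alpha k$ errors. By stationarity, their expected number is $kP(s_0<a_0^*)$. □

## APPENDIX B: PROOFS OF THE PROPERTIES

**B.1. Proof of Property 1.** We may take $(\mathcal H,\varphi,c)$ independent of $W$. Let $\mathcal K$ be generated by $\mathcal H$ and $\varphi\,dt+dW$. Then $\mathcal A\subset\mathcal K$, and $\langle Y,K\rangle-c$ is $\mathcal K$-measurable.

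Given $(\mathcal H,\varphi,c)$, the law of $\varphi\,dt+dW$ is equivalent to that of $dW$, by the Cameron–Martin theorem. By Bayes' formula, the law of $c$ given $\mathcal K$ is absolutely continuous with respect to its law given $\mathcal H$, and so is atomless. The error therefore equals any given $\mathcal A$-measurable variable with probability zero. This is Condition A.

For fractional Brownian motion, take a smooth compactly supported $\varphi_0$ with $\varphi_0(0)=1$. The spectral representation shows that $\varphi_0-1$ lies in the Cameron–Martin space. Hence $X=X'+z(\varphi_0-1)$, with $z$ a nondegenerate Gaussian variable independent of $X'$.

For a stable Lévy process, take $c=X(1)$. Let $X'$ and $\varphi$ be the restrictions of $X-X(1)$ to $|t|\ge1$ and $|t|<1$, and let $\mathcal H=\sigma(X')$. The law of $X(1)$ given $\mathcal H$ is its law given $X(1)-X(-1)$, which has a density.

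A linear fractional stable motion is $X(t)=\int\{(t-s)_+^e-(-s)_+^e\}\,dL(s)$, where $L$ is a symmetric $a$-stable Lévy process and $e=H-1/a\in(0,1/2)$. Let $z_1,z_2$ be the last two jumps of $L$ exceeding 1 before time zero, at times $s_1,s_2$. Let $\mathcal H$ be generated by $s_1$, $s_2$, $z_1+z_2$ and $L$ with these two jumps removed. Given $\mathcal H$, the difference $z_1-z_2$ has a density. Take
$$\varphi(t)=\tfrac12(z_1-z_2)\{(t-s_1)_+^e-(t-s_2)_+^e\},\qquad c=-\varphi(0).$$
This function is in $L^2(\mathbb R)$ because $e<1/2$.

In each example $\int\psi X$ is a nondegenerate Gaussian or stable variable. It is atomless, so Condition R holds and survives the addition of an independent process. For Condition A, include the added process in $\mathcal H$ and $X'$. □

**B.2. Proof of Property 2.** By equivariance, take $g=0$. Let $\zeta_j$ be as in Section 6.3.1. On $\Omega_0$, for $j\in\mathcal J$ and $s\le N-1$,
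$$2^{js}\,|\hat c_j-2^{-jH}\zeta_j|\le\sqrt\ell\,2^{-\ell/(4N-1)}\le1/(2\ell).\tag{12}$$
If $s$ fits, it follows that $\big|\log|\zeta_j|+(s-H)j\big|\le\log(2\ell)$ for nine tenths of the $j\in\mathcal J$. By Lemma 1, the probability that $\Omega_0$ holds and some $s\ge H+\eta$ fits is at most $C\ell^{-1/2}\log\ell$.

On the rest of $\Omega_0\cap\Omega_1$, either $C_n=\mathbb R$ or $\hat\jmath\ge j_\eta$. In the second case (4) gives
$$|\langle Y,K_{\hat\jmath}\rangle|\le\big(\|K\|_12^{3\sqrt\ell}+\|K\|_2\sqrt\ell\big)\varepsilon2^{\hat\jmath/2}\le2^{4\sqrt\ell}\varepsilon2^{\hat\jmath/2},$$
so that $0\in C_n$. □

**B.3. Proof of Property 3.** As in Section 6.3.4, take $f=X+r$. The remainder contributes $O(2^{-j\delta})$ to $2^{jH}\hat c_j$, and the noise is bounded as in (12). So $2^{jH}\hat c_j=\zeta_j+o_P(1/\ell)$ uniformly on $\mathcal J$. By Condition R, $P(2/\ell\le|\zeta_0|\le\ell/2)\to1$. Markov's inequality then shows that $H$ fits with probability tending to one.

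Two values that fit share an index $j\ge\ell/N$, so they differ by at most $2N\ell^{-1}\log\ell$. Hence $|\hat\jmath-j_*|\le8N\log\ell+1$. Recall that $\varepsilon2^{j_*/2}=2^{-j_*H}=n^{-\gamma}$. The half-length of $C_n$ is thus at most $2^{4\sqrt\ell}\ell^Cn^{-\gamma}$. Its center is $O_P(\ell^Cn^{-\gamma})$, by $\Omega_0$, the bound on $r$, and self-similarity at the level $j_*-8N\log\ell-1$. Both are $o_P(\rho_nn^{-\gamma})$. □
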